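# How Much Robustness Can a Matrix Exponential Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

The M-layer of Fischbacher et al. is a universal approximator built from one matrix exponential, and it comes with a closed-form robustness certificate. We determine how large a radius this certificate can reach on a given two-class dataset, when the weights and the matrix size are free and the input and output maps are measured by their exact operator norms. For every threat norm, the best radius is within an absolute constant of the reciprocal of a version of the quantum adversary bound. Matrix size $N+1$ suffices for $N$ examples. In dimension $d$, up to a factor $O(\min(d,\log N))$, the best radius is also the largest $r$ such that every ball of radius $r$ lies in an ellipsoid that misses one class. This factor is optimal. In the worst case, certification loses a factor $\Theta(\min(d,\log N))$ of the available $\ell_2$ robustness and a factor $\Theta(d)$ of the available $\ell_\infty$ robustness.

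## 1 Introduction

A robustness certificate proves that a classifier keeps its prediction on a ball around an example. The cheapest certificates compare the output margin with a product of norms of the weights. An architecture may approximate every continuous function and still be hard to certify in this way, because the weights needed for the approximation may have large norms.

The M-layer [FCP+20] is an attractive setting in which to study this tension. It exponentiates a single matrix that depends affinely on the input. Its authors prove universal approximation, and they derive a certificate for the whole model from one perturbation inequality. On CIFAR-10 they report certified $\ell_\infty$ radii of about $10^{-5}$. Such a number could reflect the training procedure, the matrix size, or a limit of the method.

We ask what the limit is: *given a dataset, what is the largest radius that any M-layer can certify on it?* We answer this up to an absolute constant, for every threat norm. We then give a geometric form of the answer. An arbitrary classifier can be robust at radius $r$ when every ball of radius $r$ misses one class. Up to a logarithmic factor, an M-layer can certify radius $r$ when every such ball can be enlarged to an ellipsoid that still misses one class. For $\ell_\infty$, a semidefinite program finds an M-layer within a logarithmic factor of the best one.

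We make one adjustment to the certificate. The original derivation estimates the norm of the output map by a quantity that grows with the matrix size, and we use the exact norm. Our upper bounds apply to both versions, and Section 4.4 compares them.

## 2 Related Work

Universality under a certification constraint has been studied for conventional networks. GroupSort networks with norm-constrained weights approximate all Lipschitz functions [ALG19], and ReLU networks remain universal under interval certification [BMV20]. On the other hand, norm-constrained networks with elementwise activations certify only an $\ell_\infty$ radius of $O(1/d)$ for the OR function [ZJHW22]. Euclidean geometry is also known to limit randomized smoothing [YDH+20]. None of these results covers the matrix exponential. For the M-layer, we know of no earlier bound on the best certifiable radius.

The general adversary bound characterizes quantum query complexity [HLŠ07, Rei09, LMR+11]. It has been extended to Hamiltonian oracles [Yon11, BR15] and to arbitrary linear oracles [Bel15, BY23]. Our quantity $A$ is Belovs' relative $\gamma_2$-norm, minimized over all contractive linear encodings of the input. Our construction of a layer follows the span-program method of [Rei09]. In contrast with a quantum algorithm, an M-layer need not preserve norms, and its certificate uses a different normalization at each example. We handle this with an integral factorization of the kind used for matrix means [HK99].

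The closest precedents for the ellipsoid theorem are halving algorithms on the Boolean cube. These bound a query complexity by the cost of one local test times a logarithmic factor in the number of candidates [AS05, Kot14, AB16]. In particular, Aaronson and Ben-David observe that every string, even outside the domain, is easy to distinguish from one of the two classes. Kothari composes adversary solutions with input-dependent costs, as we do. For real data and a general norm, there is no majority string and no bit to query. We use instead a step of Eldan's stochastic localization [Eld13], together with its trade-off between entropy and covariance [Eld20]. This also gives a bound that does not depend on the number of examples.

## 3 Architecture

This section recalls the M-layer and its certificate. It then introduces the two quantities that govern the certifiable radius and explains what a near-optimal layer looks like.

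### 3.1 M-Layer Definition

Fix a threat norm $\|\cdot\|$ on the input space $\mathbb R^d$. We write $|\cdot|$ for Euclidean length. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle S,E\rangle=\operatorname{tr}(S^\top E)$.

An M-layer of size $n$ with one output computes
$$f(x)=V+\langle S,\exp M(x)\rangle,\qquad M(x)=B+T(x),$$
where $V\in\mathbb R$, $S,B\in\mathbb R^{n\times n}$, and $T:\mathbb R^d\to\mathbb R^{n\times n}$ is linear. The input embedding of [FCP+20] is absorbed into $T$.

A dataset is a union $X=X_+\cup X_-$ of two disjoint, nonempty, finite sets, with $N$ points in total. The sign of $f$ is the predicted class.

### 3.2 Certified Robustness

The certificate of [FCP+20] rests on the inequality
$$\|\exp(M+M')-\exp M\|_2\le\|M'\|_2\,e^{\|M'\|_2}\,e^{\|M\|_2}.$$
The input map has norm $\delta=\max_{\|z\|\le1}\|T(z)\|_2$. The output map $E\mapsto\langle S,E\rangle$ has norm $\|S\|_*$. We say that the layer *certifies radius $r$* if
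$$\pm f(x)>\|S\|_*\,\delta r\,e^{\delta r}\,e^{\|M(x)\|_2}\qquad\text{for all }x\in X_\pm. \tag{1}$$
The *certifiable radius* $\rho$ is the supremum of these $r$ over all M-layers of all sizes.

The original formula has the upper estimate $\sqrt n\,\|S\|_F$ in place of $\|S\|_*$. We write $\rho_F$ for the corresponding supremum, so $\rho_F\le\rho$.

The last factor in (1) depends on the parametrization. Replacing $(B,S)$ by $(B+\beta I,e^{-\beta}S)$ changes neither $f$ nor $\delta$. If $M+M^\top\preceq0$ and $\beta>0$, then $\|M+\beta I\|_2^2\le\beta^2+\|M\|_2^2$, and therefore
$$\limsup_{\beta\to\infty}\ e^{-\beta}e^{\|M+\beta I\|_2}\le1. \tag{2}$$
For such layers, we may drop the last factor when checking (1).

### 3.3 Balls and Ellipsoids

The best radius available to an arbitrary classifier is
$$\eta=\tfrac12\min_{x\in X_+,\,y\in X_-}\|x-y\|.$$
Let $\mathcal Q$ be the compact convex set of positive semidefinite matrices $q$ such that $q(z):=z^\top qz\le\|z\|^2$ for all $z$. The sets $\{x:q(x-z)<r^2\}$ are the possibly degenerate ellipsoids centered at $z$ that contain the open ball of radius $r$ around $z$. We define the *ellipsoidal radius* by
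$$\theta=\inf_{z\in\mathbb R^d}\ \max_{q\in\mathcal Q}\ \max_{\pm}\ \min_{x\in X_\pm}\sqrt{q(x-z)}.$$
Both the shape of the ellipsoid and the class that it misses may depend on $z$.

Taking $z$ midway between a closest pair shows that $\theta\le\eta$. If some $q\in\mathcal Q$ satisfies $\|z\|\le D\sqrt{q(z)}$ for all $z$, the triangle inequality gives
$$\theta\ge\eta/D. \tag{3}$$
In particular, $\theta=\eta$ for the Euclidean norm.

### 3.4 Connection to the Adversary Bound

Let $F$ be a real matrix indexed by $X_+\times X_-$. A *witness for $F$* consists of vectors $(v_x)_{x\in X}$ in a real Hilbert space and operators $T(z)$ on that space, linear in $z$, such that
$$\|T(z)\|_2\le\|z\|,\qquad\langle v_x,T(x-y)v_y\rangle=F_{xy}\quad(x\in X_+,\ y\in X_-).$$
When no matrix is named, $F$ is the all-ones matrix. We set
$$A=\inf_{\text{witnesses}}\ \max_{x\in X}|v_x|^2.$$
On the Boolean cube, restricting to $T(z)=\bigoplus_i z_iI$ gives the dual adversary bound, up to normalization.

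### 3.5 Dynamical Systems Interpretation

Consider the $\ell_\infty$ norm and the dataset $X_-=\{0\}$, $X_+=\{\pm e_1,\dots,\pm e_d\}$. Take
$$M(x)=\pi\begin{pmatrix}0&-x^\top\\x&0\end{pmatrix},\qquad f(x)=-\exp(M(x))_{00}=-\cos(\pi|x|).$$
The margin is $1$, the output map has norm $1$, and $\delta=\pi\sqrt d$. By (2), a reparametrization of this layer certifies radius $1/(2\pi\sqrt d)$. The rotation is of the kind used in continuous-time quantum search [FG98].

The order $d^{-1/2}$ is visible in the geometry. Averaging $q\in\mathcal Q$ over the vertices of the cube gives $\sum_iq(e_i)\le1$, so the choice $z=0$ shows that $\theta\le d^{-1/2}$. In comparison, $\eta=1/2$.

Our general construction adds friction to such a rotation. The equation $\dot Y=M(x)Y$ describes coupled damped oscillators whose couplings depend on $x$. For one class, most of the initial displacement lies in a mode with no restoring force, and it stays in place. For the other class, most of it lies in fast modes, and it decays.

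## 4 Results

We first give the certifiable radius of an arbitrary dataset. We then derive the worst-case loss for the standard norms, treat Boolean functions, and return to the original output estimate. The proofs are in the Appendix. All implied constants are absolute, and we have not optimized them.

### 4.1 Certifying Arbitrary Datasets

For every norm and every dataset, Theorem 1 gives
$$\frac1{80A}\le\rho\le\frac{\pi}{\sqrt8\,A}.$$
The lower bound uses matrix size $N+1$ and a single entry of the exponential. Larger matrices can therefore improve the radius only by a constant factor.

Combining this with Theorem 4 gives our main result:
$$\boxed{\ \frac{\theta}{320\min(\ln N,\,3d)}\ \le\ \rho\ \le\ \frac{\pi}{\sqrt2}\,\theta\ } \tag{4}$$
Neither side depends on the diameter of the data, and each side is attained up to a constant. For $\ell_\infty$, a semidefinite program with $d$ blocks of size $N\times N$ produces a layer that certifies radius $\Omega(\rho/\log N)$ (Corollary 5).

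### 4.2 Certifying in $\ell_p$ Norms

The ratio $\eta/\rho$ measures the robustness lost by requiring an M-layer certificate. Table 1 summarizes Corollary 7.

| Threat norm | Range | Largest value of $\eta/\rho$ |
|---|---|---|
| any | all $N$ | $\Omega(\min(d,\log N))$ |
| $\ell_2$ | all $N$ | $\Theta(\min(d,\log N))$ |
| $\ell_p$ | $N>d$ | $d^{\lvert 1/2-1/p\rvert}$, up to a factor $O(\log N)$ |
| $\ell_\infty$ | $N\ge2^d$ | $\Theta(d)$ |

*Table 1: Worst-case loss over datasets of at most $N$ points in $\mathbb R^d$.*

Every Euclidean dataset can thus be certified within a logarithmic factor of its optimal radius, whatever its dimension and labels. For $\ell_\infty$, a loss of order $\sqrt d$ can occur with only $d+1$ points.

### 4.3 Certifying Boolean Functions

An M-layer can express any Boolean function $g$ [FCP+20]. For the dataset $\{\pm1\}^d$ labeled by a nonconstant $g$, with the $\ell_\infty$ norm, Corollary 8 gives
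$$\Omega\big(1/Q(g)\big)\le\rho\le O\big(1/\widetilde{\deg}(g)\big).$$
Here $Q$ is the bounded-error quantum query complexity and $\widetilde{\deg}$ is the approximate degree.

Both measures are $\Theta(\sqrt d)$ for OR and $\Theta(d)$ for majority and parity [Pat92, BBC+01]. Hence $\rho=\Theta(d^{-1/2})$ for OR, which improves quadratically on the limit for the networks of [ZJHW22]. For majority and parity, $\rho=\Theta(1/d)$.

### 4.4 Certifying with the Original Output Estimate

Since our construction has size $N+1$, we always have $\rho_F=\Omega(\rho/\sqrt N)$. Some loss is unavoidable: Proposition 9 shows that the estimate $\sqrt n\,\|S\|_F$ forces one ellipsoid shape to work everywhere.

For example, the address function on $d=k+2^k$ bits can be evaluated with $k+1$ queries, so it has $\rho=\Omega(1/\log d)$. It depends on all its variables, so it has $\rho_F\le d^{-1/2}$. Computing the nuclear norm takes one singular value decomposition per model and removes this loss.

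## 5 Conclusion

This paper determines the radius that an M-layer can certify on any two-class dataset, up to a constant factor. Up to a further, optimal factor $O(\min(d,\log N))$, the only obstruction is a ball that cannot be enclosed in an ellipsoid without meeting both classes. This obstruction costs nothing for $\ell_2$ and can cost a factor $\sqrt d$ for $\ell_\infty$.

These results describe the best weights for a given dataset. They do not address generalization or the weights found by gradient descent. We also leave open a matching characterization of $\rho_F$.

## A Appendix

We use three elementary facts about witnesses.

**(W1)** A direct sum of witnesses is a witness for the sum of their matrices. The squared lengths add.

**(W2)** Replacing each $v_x$ by $\alpha_xv_x$ replaces $F_{xy}$ by $\alpha_x\alpha_yF_{xy}$.

**(W3)** Every $F$ has a witness with $|v_x|^2\le(N-1)\max|F_{xy}|/(2\eta)$.

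For (W3), treat each pair $(x,y)$ in its own dimension. Let $T$ be a functional of norm one with $T(x-y)=\pm\|x-y\|$, using the sign of $F_{xy}$. Put $v_x=v_y=(|F_{xy}|/\|x-y\|)^{1/2}$, set the other vectors to zero, and apply (W1).

In particular $A<\infty$. The witness identity for a closest pair gives $A\ge1/(2\eta)$.

### A.1 Optimal Radius Theorem

We show that a certified layer yields a witness, and that a witness yields a certified layer.

**Theorem 1 (Certifiable radius).** *For every norm and every dataset,*
$$\frac1{80A}\le\rho\le\frac{\pi}{\sqrt8\,A}.$$
*Every radius below $1/(80A)$ is certified by a layer of size $N+1$ in which $S$ has one nonzero entry.*

*Proof of the upper bound.* Suppose a layer certifies radius $r>0$. It is not constant, so we can rescale $(V,S)$ to have $r\delta\|S\|_*=1$. By (1), the margins $m_x=|f(x)|$ then satisfy $m_x\ge e^{\|M(x)\|_2}$.

Use the singular value decomposition to write $S=S_1S_2^\top$ with $\|S_1\|_F^2=\|S_2\|_F^2=\|S\|_*$. Duhamel's formula states that
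$$e^{M(x)}-e^{M(y)}=\int_0^1e^{sM(x)}\,T(x-y)\,e^{(1-s)M(y)}\,ds. \tag{5}$$
For $x\in X_+$ and $y\in X_-$, we have $f(x)-f(y)=m_x+m_y$. Pairing (5) with $S$ and multiplying by $(m_x+m_y)^{-1}=\int_0^\infty e^{-t(m_x+m_y)}dt$ gives
$$1=\int_0^1\!\!\int_0^\infty\Big\langle e^{-tm_x}e^{sM(x)^\top}S_1,\ T(x-y)\,e^{-tm_y}e^{(1-s)M(y)}S_2\Big\rangle\,dt\,ds.$$

Let $h(s)=4^{-s}\Gamma(2s)$ and $\gamma(s)=(h(1-s)/h(s))^{1/4}$. In the space of square-integrable matrix functions of $(s,t)$, define
$$v_x=\sqrt\delta\,\gamma(s)\,t^{s-1/2}e^{-tm_x}e^{sM(x)^\top}S_1,\qquad v_y=\sqrt\delta\,\gamma(s)^{-1}t^{1/2-s}e^{-tm_y}e^{(1-s)M(y)}S_2.$$
Together with left multiplication by $T(z)/\delta$, these satisfy the witness identity.

To bound their lengths, note that $\|e^{sM(x)}\|_2\le m_x^s$ and
$$\int_0^\infty t^{2s-1}e^{-2tm}m^{2s}\,dt=h(s)\qquad(m>0).$$
The same holds for $y$ with $1-s$ in place of $s$. So every vector has squared length at most $r^{-1}\int_0^1\sqrt{h(s)h(1-s)}\,ds$. Now
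$$h(s)h(1-s)=\frac{\Gamma(1+2s)\Gamma(3-2s)}{16s(1-s)}\le\frac1{8s(1-s)},$$
because the numerator is log-convex and equals $2$ at both endpoints. Since $\int_0^1(s(1-s))^{-1/2}ds=\pi$, we obtain $A\le\pi/(\sqrt8\,r)$.

*Proof of the lower bound.* Fix $a>A$ and a witness with $|v_x|^2<a$ for all $x$. We may assume that the $v_x$ are linearly independent, by appending small orthogonal components on which $T$ vanishes. Let $H_\pm$ be the span of $\{v_x:x\in X_\pm\}$.

Define $b\in H_+$ and linear maps $L(z):H_-\to H_+$ by
$$\langle v_x,b\rangle=1,\qquad\langle v_x,L(z)v_y\rangle=\langle v_x,T(z-x)v_y\rangle\qquad(x\in X_+,\ y\in X_-).$$
The map $L$ is affine in $z$, and its linear part is a compression of $T$. For $x\in X_+$ and $y\in X_-$,
$$L(x)^\top v_x=0,\qquad L(y)v_y=-b.$$
Define $G(z):\mathbb R\oplus H_-\to H_+$ and the matrix $M(z)$ by
$$G(z)(t,u)=12a\Big(\frac{t\,b}{\sqrt{3a}}+L(z)u\Big),\qquad M(z)=\begin{pmatrix}0&-G(z)^\top\\G(z)&-6I\end{pmatrix}.$$
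This layer has size $N+1$ and satisfies $M(z)+M(z)^\top\preceq0$ and $\delta\le12a$.

Let $e_0=(1,0)\in\mathbb R\oplus H_-$ and $\phi(z)=\exp(M(z))_{00}$. The first block $\alpha(t)$ of $e^{tM}(e_0,0)$ solves
$$\ddot\alpha+6\dot\alpha+G^\top G\alpha=0,\qquad\alpha(0)=e_0,\quad\dot\alpha(0)=0.$$
Hence $\phi=\langle e_0,k(G^\top G)e_0\rangle$, where
$$k(\lambda)=e^{-3}\Big(\cos\omega+\frac{3\sin\omega}{\omega}\Big),\qquad\omega=\sqrt{\lambda-9}.$$
On $[0,9]$ the function $k$ is positive and decreases from $k(0)=1$. On $[9,\infty)$ we have $|k|\le4e^{-3}<1/5$.

For $y\in X_-$, the vector $(1,v_y/\sqrt{3a})$ lies in $\ker G(y)$ and has squared length at most $4/3$. The projection of $e_0$ onto this kernel therefore has squared length at least $3/4$. Thus
$$\phi(y)\ge\tfrac34-\tfrac14\cdot\tfrac15=0.7.$$

For $x\in X_+$, we have $G(x)^\top v_x=\sqrt{48a}\,e_0$. Let $\Pi$ be the spectral projection of $G(x)^\top G(x)$ for $[0,9]$. Then $\|\Pi G(x)^\top\|_2\le3$, so $|\Pi e_0|^2\le3/16$. Thus
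$$\phi(x)\le\tfrac3{16}+\tfrac{13}{16}\cdot\tfrac15=0.35.$$

The layer $f=0.525-\phi$ has margin at least $0.175$ and $\|S\|_*=1$. For $r=1/(80a)$, we have $\delta re^{\delta r}\le0.15e^{0.15}<0.175$. By (2), a reparametrization of the layer satisfies (1). ∎

### A.2 Ellipsoid Theorem

We first pass from the worst example to a weighted average. For a probability vector $w$ on $X$, let $\bar x$ be its mean and $\Sigma(w)$ its covariance matrix. Define
$$c(w)=\inf_{\text{witnesses}}\sum_xw_x|v_x|^2,\qquad s(w)=\max_{q\in\mathcal Q}\operatorname{tr}(q\Sigma(w)).$$
As an infimum of linear functions, $c$ is upper semicontinuous.

**Lemma 2 (Average cost).** *We have $A=\max_wc(w)$. For every $w$, we have $c(w)\le2A\sqrt{s(w)}/\theta$.*

*Proof.* Clearly $c\le A$. By (W1) and (W2), the vectors $(|v_x|^2)_{x\in X}$ coming from witnesses form a convex set. This set is disjoint from the open convex set $\{u:\max_xu_x<A\}$. A separating hyperplane has a nonnegative normal. Scaled to a probability vector $w$, this normal satisfies $c(w)\ge A$.

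For the second claim, let $w_\pm$ be the mass of $X_\pm$. Scale the vectors of a witness by $t$ on $X_+$ and by $1/t$ on $X_-$. Optimizing over $t$ gives $c(w)\le2A\sqrt{w_+w_-}$. The definition of $\theta$, applied at $z=\bar x$, gives
$$s(w)\ge\theta^2\min(w_+,w_-)\ge\theta^2w_+w_-.\qquad∎$$

The next lemma bounds the cost of one small random reweighting of the examples.

**Lemma 3 (Localization step).** *Fix $w$ and $q\in\mathcal Q$ with $s=\operatorname{tr}(q\Sigma(w))>0$. Let $\xi=\pm\sqrt d\,q^{1/2}e_i$ with a uniformly random sign and index. For small $\epsilon>0$, define the probability vector*
$$w^\xi_x=w_x\big(1+\epsilon\langle\xi,x-\bar x\rangle\big).$$
*Then, as $\epsilon\to0$ with everything else fixed,*
$$c(w)\le\mathbb E\,c(w^\xi)+\frac{\epsilon^2}{4}\sqrt s+O(\epsilon^3).$$

*Proof.* We have $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=q$. Put $\alpha_x=(1+\epsilon\langle\xi,x-\bar x\rangle)^{1/2}$, so that $\mathbb E\alpha_x^2=1$. Then
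$$1=\mathbb E\,\alpha_x\alpha_y+\tfrac12\mathbb E(\alpha_x-\alpha_y)^2=\mathbb E\,\alpha_x\alpha_y+\frac{\epsilon^2}{8}q(x-y)+O(\epsilon^3).$$
We give a witness for each of the three terms on the right and add them by (W1).

For each value of $\xi$, take a witness that is nearly optimal for $w^\xi$. Multiply its vectors by $\alpha_x$ and by the square root of the probability of that value. The direct sum is a witness for the first term. Its $w$-average cost is arbitrarily close to $\mathbb E\,c(w^\xi)$.

For the second term, take
$$T(z)=\begin{pmatrix}0&-(q^{1/2}z)^\top\\q^{1/2}z&0\end{pmatrix},\qquad v_x=\begin{pmatrix}s^{1/4}\\s^{-1/4}q^{1/2}(x-\bar x)\end{pmatrix}.$$
Then $\|T(z)\|_2=\sqrt{q(z)}\le\|z\|$ and $\langle v_x,T(x-y)v_y\rangle=q(x-y)$. The average cost is $2\sqrt s$, which becomes $\epsilon^2\sqrt s/4$ after scaling.

The third term costs $O(\epsilon^3)$ by (W3). ∎

**Theorem 4 (Ellipsoids).** *For every norm on $\mathbb R^d$ and every dataset of $N$ points,*
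$$\frac1{2\theta}\le A\le\frac{\min(4\ln N,\ 12d)}{\theta}.$$

*Proof of the lower bound.* Let $r>\theta$. There is a point $z$ with $\max_{q\in\mathcal Q}\min_{x\in X_\pm}q(x-z)<r^2$ for both signs. By the minimax theorem, there are distributions $\nu_\pm$ on $X_\pm$ such that
$$\mathbb E_{x\sim\nu_\pm}\,q(x-z)<r^2\qquad\text{for all }q\in\mathcal Q.$$

Take a witness with squared lengths at most $a$. The quadratic forms $|T(\cdot)v_y|^2/a$ and $|T(\cdot)^\top v_x|^2/a$ belong to $\mathcal Q$. Writing $x-y=(x-z)-(y-z)$ gives
$$1\le\sqrt a\,\big(|T(x-z)v_y|+|T(y-z)^\top v_x|\big).$$
Averaging over independent $x\sim\nu_+$ and $y\sim\nu_-$, and using Cauchy–Schwarz, gives $1\le2ar$.

*Proof of the upper bounds.* Let $\Phi$ be a continuous function on probability vectors, with values in an interval of length $\Delta$. Let $w$ maximize $c+\Phi$, and write $s=s(w)$ and $\Sigma=\Sigma(w)$. Lemma 2 gives $A\le c(w)+\Delta\le2A\sqrt s/\theta+\Delta$. Therefore
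$$s\le\theta^2/16\quad\Longrightarrow\quad A\le2\Delta. \tag{6}$$

We verify the hypothesis of (6) for two choices of $\Phi$. We may assume $s>0$. Choose $q\in\mathcal Q$ with $\operatorname{tr}(q\Sigma)=s$. Lemma 3 and the maximality of $w$ give
$$\mathbb E\,\Phi(w^\xi)-\Phi(w)\le\frac{\epsilon^2}4\sqrt s+O(\epsilon^3). \tag{7}$$

*The bound in terms of $N$.* Take $\Phi(w)=\lambda\sum_xw_x\ln w_x$, so that $\Delta=\lambda\ln N$. By Taylor expansion, the left side of (7) is $\lambda\epsilon^2s/2+O(\epsilon^3)$. Hence $\sqrt s\le1/(2\lambda)$. With $\lambda=2/\theta$, (6) gives $A\le4\ln N/\theta$.

*The bound in terms of $d$.* The quantities $A$, $\theta$, $c$ and $s$ do not depend on the choice of linear coordinates. Choose coordinates in which $\max_{P\in\mathcal Q}\det P=1$. Put $\kappa=\theta^2/16$ and
$$W(w)=\min_{P\in\mathcal Q,\ P\succ0}\frac{\kappa+\operatorname{tr}(P\Sigma(w))}{(\det P)^{1/d}},\qquad\Phi=\sqrt2\,d\,W^{-1/2}.$$
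We have $\kappa\le W(w)\le\kappa+s(w)$. So $P$ can be restricted to a compact set on which $\det P$ is bounded below, independently of $w$. The minimum is therefore attained, and $W$ is continuous. We can take $\Delta=\sqrt2\,d/\sqrt\kappa=4\sqrt2\,d/\theta$.

At the maximizer $w$, let $P$ attain $W(w)$ and put $D=\kappa+\operatorname{tr}(P\Sigma)$. The logarithm of the ratio has a nonnegative derivative in the direction $q-P$:
$$\frac{s-\operatorname{tr}(P\Sigma)}{D}-\frac{\operatorname{tr}(P^{-1}q)-d}{d}\ge0.$$
Equivalently, $\operatorname{tr}(P^{-1}q)\le d(s+\kappa)/D$. Cauchy–Schwarz for the matrices $P^{-1/2}q^{1/2}$ and $P^{1/2}\Sigma q^{1/2}$ now gives
$$\operatorname{tr}(P\Sigma q\Sigma)\ge\frac{s^2}{\operatorname{tr}(P^{-1}q)}\ge\frac{Ds^2}{d(s+\kappa)}.$$

The mean of $w^\xi$ is $\bar x+\epsilon\Sigma\xi$, and $\mathbb E w^\xi=w$. It follows that $\mathbb E\,\Sigma(w^\xi)=\Sigma-\epsilon^2\Sigma q\Sigma$. Using the same $P$ for every $w^\xi$, we obtain
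$$\mathbb E\,W(w^\xi)\le W(w)\Big(1-\frac{\epsilon^2s^2}{d(s+\kappa)}\Big).$$
The function $t^{-1/2}$ lies above its tangent at $W(w)$, and $W(w)\le s+\kappa$. Hence
$$\mathbb E\,\Phi(w^\xi)-\Phi(w)\ge\frac{\epsilon^2s^2}{\sqrt2\,(s+\kappa)^{3/2}}.$$
Comparing with (7) gives $(s/(s+\kappa))^{3/2}\le2^{-3/2}$, that is, $s\le\kappa$. By (6), $A\le8\sqrt2\,d/\theta<12d/\theta$. ∎

The proof uses only simple witnesses. For $\ell_\infty$, we can optimize over them directly.

**Corollary 5 (Finding a layer).** *For the $\ell_\infty$ norm, let $A_{\rm sdp}$ be the minimum of $\max_x\sum_iZ_i(x,x)$ over positive semidefinite matrices $Z_1,\dots,Z_d$ indexed by $X$, subject to*
$$\sum_i(x_i-y_i)Z_i(x,y)=1\qquad(x\in X_+,\ y\in X_-).$$
*Then $A\le A_{\rm sdp}\le11A\ln N$. The construction of Theorem 1 turns an optimal solution into a layer that certifies radius $\Omega(\rho/\log N)$.*

*Proof.* Feasible solutions are the blockwise Gram matrices of witnesses with $T(z)=\bigoplus_iz_iI$. This gives $A\le A_{\rm sdp}$.

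This class of witnesses is closed under (W1) and (W2). It contains the witnesses of (W3), taken with coordinate functionals, and those of Lemma 3 for $q(z)=z_i^2$. In these two cases, a sign or a rotation by a right angle is absorbed into the vectors of $X_-$. So Lemma 2 holds for the restricted class, and Lemma 3 holds for these $q$.

The entropy argument then gives $\max_i\Sigma_{ii}\le1/(4\lambda^2)$ at the maximizer. The $\pi/2$ theorem [Nes98] states that, for $q,\Sigma\succeq0$,
$$\operatorname{tr}(q\Sigma)\le\frac\pi2\,\max_{z\in\{\pm1\}^d}q(z)\,\max_i\Sigma_{ii}.$$
With $\lambda=\sqrt{2\pi}/\theta$, we get $s\le\theta^2/16$. Thus
$$A_{\rm sdp}\le\frac{2\sqrt{2\pi}\,\ln N}{\theta}\le4\sqrt{2\pi}\,A\ln N\le11A\ln N.\qquad∎$$

#### A.2.1 Optimality of the bounds

For two points, (W3) gives $A\le1/(2\eta)$, so $\rho\ge\theta/40$. The right side of (4) is therefore sharp up to a constant. For the left side, we use the polynomial method of [BBC+01].

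**Lemma 6 (Low degree).** *If $X$ lies in the unit ball, there is a polynomial $R$ of degree at most $132A$ with $|R|\le2$ on the unit ball and $\pm R\ge0.1$ on $X_\pm$.*

*Proof.* Take the layer of Theorem 1 with $a=2A$, before reparametrization. It satisfies $\delta\le24A$, $|f|\le1.525$ and $\|e^{tB}\|_2\le1$ for $t\ge0$. Iterating Duhamel's formula gives
$$e^{B+T(x)}=\sum_{j\ge0}\ \int_{\substack{t_0+\dots+t_j=1\\t_i\ge0}}e^{t_0B}T(x)e^{t_1B}\cdots T(x)e^{t_jB}\,dt_1\cdots dt_j.$$
The $j$th term is homogeneous of degree $j$ in $x$ and has norm at most $\delta^j/j!$ on the unit ball. For $j>132A$, this is at most $(e\delta/j)^j\le2^{-j}$. Since $A\ge1/(2\eta)\ge1/2$, dropping these terms changes $f$ by at most $2^{-66}$. ∎

**Corollary 7 (Worst-case loss).** *Let $K$ be the supremum of $\eta/\rho$ over datasets of at most $N$ points in $\mathbb R^d$, where $N\ge2$.*

1. *For every norm, $K=\Omega(\min(d,\log N))$.*
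2. *For $\ell_2$, $K=\Theta(\min(d,\log N))$.*
3. *For $\ell_p$ with $1\le p\le\infty$ and $N>d$, $K$ lies between $\Omega(d^{|1/2-1/p|})$ and $O(d^{|1/2-1/p|}\log N)$.*
4. *For $\ell_\infty$, $K=O(d)$. Hence $K=\Theta(d)$ when $N\ge2^d$.*

*Proof.* (1) Let $k=\min(d,\lfloor\log_2N\rfloor)$. By comparing volumes, the unit ball of a $k$-dimensional subspace contains $2^k$ points at mutual distance at least $1/2$. For $j=\lfloor k/4\rfloor$, the polynomials of degree at most $j$ on this subspace form a space of dimension
$$\binom{k+j}{j}\le5^j(5/4)^k<2^k.$$
So some nonzero vector $(\sigma_x)$ satisfies $\sum_x\sigma_xR(x)=0$ for all these polynomials.

Discard the points with $\sigma_x=0$ and label the others by the sign of $\sigma_x$. Both signs occur, and no polynomial of degree at most $j$ has this sign pattern. Lemma 6 gives $132A>k/4$. Thus $\rho=O(1/k)$, while $\eta\ge1/4$.

(2) Combine part 1 with (4) and $\theta=\eta$. This also shows that the left side of (4) is sharp for all $d$ and $N$.

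(3) The upper bound follows from (3) and (4). For the lower bound, let $X_-=\{0\}$ and let $X_+$ be an orthonormal basis. Taking $z=0$ gives $\theta^2\le\max_{q\in\mathcal Q}\operatorname{tr}(q)/d$.

For $p\ge2$, use the standard basis. Then $\eta=1/2$, and averaging over sign vectors gives $\operatorname{tr}q\le d^{2/p}$.

For $p<2$, use the discrete cosine basis, whose entries have absolute value at most $\sqrt{2/d}$. Its vectors have $\ell_p$ norm at least $(d/2)^{1/p-1/2}$, while $\operatorname{tr}q=\sum_iq(e_i)\le d$.

In both cases $\eta/\theta=\Omega(d^{|1/2-1/p|})$, and (4) applies.

(4) Rescale the data so that $2\eta=1$. Let $\psi(t)=\sqrt2\cos(\pi t)$ for $|t|\le1/2$, and let $\psi$ vanish elsewhere. Let $\xi$ have independent coordinates with density $|\hat\psi|^2/(2\pi)$. Each coordinate has second moment $\int|\psi'|^2=\pi^2$. Its characteristic function is the autocorrelation of $\psi$, which vanishes outside $(-1,1)$.

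For $x\in X_+$ and $y\in X_-$, we therefore have $\mathbb E\cos\langle\xi,x-y\rangle=0$. Equivalently,
$$1=\mathbb E\int_0^1\langle\xi,x-y\rangle\sin\big(t\langle\xi,x-y\rangle\big)\,dt.$$
This is the witness identity for the following functions of $(\xi,t)$:
$$v_x=\|\xi\|_1^{1/2}\begin{pmatrix}\cos(t\langle\xi,x\rangle)\\\sin(t\langle\xi,x\rangle)\end{pmatrix},\qquad T(z)=\frac{\langle\xi,z\rangle}{\|\xi\|_1}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Hence $A\le\mathbb E\|\xi\|_1\le\pi d$, and Theorem 1 applies. ∎

**Corollary 8 (Boolean functions).** *Label $\{\pm1\}^d$ by a nonconstant function $g$ and use the $\ell_\infty$ norm. Then $\Omega(\widetilde{\deg}(g))\le1/\rho\le O(Q(g))$.*

*Proof.* Fix a univariate polynomial that is within $1/3$ of the sign function on $[-2,-0.1]\cup[0.1,2]$. Composing it with the polynomial of Lemma 6 gives $\widetilde{\deg}(g)=O(A)$.

The dual adversary bound [HLŠ07, Rei09] provides real vectors $u_{x,i}$ with
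$$\sum_{i:\,x_i\ne y_i}\langle u_{x,i},u_{y,i}\rangle=1\quad\text{whenever }g(x)\ne g(y),\qquad\max_x\sum_i|u_{x,i}|^2=O(Q(g)).$$
Take $T(z)=\bigoplus_iz_iI$. Put $v_x=\bigoplus_ix_iu_{x,i}/\sqrt2$ on $X_+$ and $v_y=\bigoplus_iu_{y,i}/\sqrt2$ on $X_-$. Since $x_i(x_i-y_i)/2$ is the indicator of $x_i\ne y_i$, this is a witness. So $A=O(Q(g))$, and Theorem 1 gives both claims. ∎

### A.3 The Original Output Estimate

**Proposition 9 (One ellipsoid).** *For every norm and every dataset,*
$$\frac1{80A\sqrt{N+1}}\le\rho_F\le\frac12\max_{q\in\mathcal Q}\ \min_{x\in X_+,\,y\in X_-}\sqrt{q(x-y)}.$$
*In particular, for $\ell_\infty$ and a Boolean function on $\{\pm1\}^d$ that depends on every variable, $\rho_F\le d^{-1/2}$.*

*Proof.* In the layer of Theorem 1, $\sqrt n\,\|S\|_F=\sqrt{N+1}\,\|S\|_*$. Dividing the radius by $\sqrt{N+1}$ gives the lower bound.

Conversely, suppose (1) holds with $\sqrt n\,\|S\|_F$ in place of $\|S\|_*$. Write $E_x=e^{\|M(x)\|_2}$. For $x\in X_+$ and $y\in X_-$, formula (5) and the inequality $E_x^sE_y^{1-s}\le sE_x+(1-s)E_y$ give
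$$\sqrt n\,\|S\|_F\,\delta r\,(E_x+E_y)\le f(x)-f(y)\le\|S\|_F\,\|T(x-y)\|_F\,\frac{E_x+E_y}{2}.$$
The form $q(z)=\|T(z)\|_F^2/(n\delta^2)$ belongs to $\mathcal Q$, and this inequality says that $q(x-y)\ge4r^2$.

In the Boolean case, each $\pm2e_i$ occurs, for at least one sign, as a difference between the classes. So $q(e_i)\ge r^2$ for all $i$. Since $\sum_iq(e_i)\le1$, we get $r\le d^{-1/2}$. ∎
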